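# SECOND-ORDER OPTIMALITY CONDITIONS IN COMPOSITE OPTIMIZATION OBTAINED FROM A NEAREST-POINT ARGUMENT

Claude

*Autonomous unpublished manuscript*

A short proof is given of Rockafellar's second-order optimality conditions for the composition of a convex piecewise linear-quadratic function with a $\mathscr C^2$ mapping in finite dimensions. The necessary condition, which assumes the basic constraint qualification, comes from a single minimization of a distance plus a quadratic term centered on the critical ray. No error bound, implicit function theorem, duality theorem or prior multiplier rule is used. The same argument gives the second-order epi-derivative formula under that qualification, and a condition of Fritz John type without it.

*Key words.* Nonlinear programming, composite optimization, second-order conditions, Lagrange multipliers, separation, epi-derivatives.

**1. Introduction.** The main theorem of Rockafellar [13, Theorem 3.4] gives second-order conditions for a local minimum of

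$$f(x)=g(F(x)),\qquad F:\mathbf R^n\to\mathbf R^d,\quad g:\mathbf R^d\to\mathbf R\cup\{\infty\}.\tag{1.1}$$

Here, and throughout this paper, $F$ is of class $\mathscr C^2$ and $g$ is proper, convex and *piecewise linear-quadratic*. The last term means that the set $D=\operatorname{dom}g$ is covered by finitely many convex polyhedra, called *pieces*, on each of which $g$ agrees with a polynomial of degree at most two. Under a constraint qualification, the theorem provides a necessary condition and a sufficient condition that differ only in the strictness of an inequality. Our aim is to prove it from first principles.

The difficulty lies in necessity. In [13] it is carried by the chain rule for second-order epi-derivatives from [12]. Later treatments include those of Rockafellar and Wets [14, Chapter 13], Mohammadi, Mordukhovich and Sarabi [8], and Mohammadi and Sarabi [9]. The shortest proofs known to us follow this line and have three stages. The constraint qualification is first converted into an error bound, by Robinson's stability theorem [11] or an equivalent result. The error bound is then used to correct parabolic arcs into feasible ones, which gives a condition without multipliers. Finally that condition is dualized. (In [8] and [9] an error bound is taken as the hypothesis. This is a weaker assumption than the one in [13], and we do not treat it.) Burke and Poliquin [5] proceed instead by reduction to the finite-valued case studied by Burke [4]. For ordinary nonlinear programs, Brinkhuis [3] has a simple proof that combines penalization with linear programming duality.

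The proof below needs none of the three stages, and it constructs no feasible arc. At a local minimizer $x$, the points $(F(z),f(x)-t^3)$ with $z$ near $x$ and $t>0$ lie outside the epigraph of $g$. We minimize their distance from the epigraph plus a multiple of $|z-(x+t\xi)|^2$, where $\xi$ is the critical direction under study. The normalized residual at the minimum is the normal of a separating hyperplane. Its limit as $t\downarrow0$ yields the first-order and second-order conditions together.

Reading multipliers from the residual of a penalized problem is an old idea, found in McShane [7] and in Mordukhovich's method of metric approximations [10]. Arutyunov [1] uses penalties for second-order conditions. Close in spirit to the present paper is Gfrerer [6], who bases a general second-order theory on a signed distance function and metric regularity. The step we have not found elsewhere is to center the quadratic term at $x+t\xi$ and let it absorb the Taylor remainder, so that separation holds at that prescribed point. Our argument for sufficiency is the standard one (cf. [14, proof of Theorem 13.14] and Benko and Mehlitz [2]). The theorems themselves are known, and the contribution is the proof of necessity.

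The separation lemma is in §2 and the main theorem in §3. These two sections are a complete proof and rely on no cited result. In §4 the same lemma gives the second-order epi-derivative formula, and in §5 we record what remains when the constraint qualification is dropped.

**2. An abstract separation lemma.** We write $\nabla G(z)$ for the Jacobian matrix of a mapping $G$ and $\eta\nabla G(z)$ for the gradient of $\eta\cdot G$ at $z$. All norms are Euclidean.

LEMMA 2.1. *Let $E\subset\mathbf R^m$ be nonempty, closed and convex, let $G:\mathbf R^n\to\mathbf R^m$ be of class $\mathscr C^1$, and let $B$ be the closed ball with center $a$ and radius $r>0$. Suppose that, for some $K>0$,*

$$|G(a)-G(z)-\nabla G(z)(a-z)|\le K|a-z|^2\quad\text{for all }z\in B,\tag{2.1}$$

$$G(B)\cap E=\varnothing\quad\text{and}\quad\operatorname{dist}(G(a),E)<Kr^2.\tag{2.2}$$

*Then there are a unit vector $\eta$ and a point $z\in B$ such that*

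$$|\eta\nabla G(z)|\le2Kr\quad\text{and}\quad\eta\cdot(G(a)-e)\ge0\quad\text{for all }e\in E.\tag{2.3}$$

PROOF. Let $(z,p)$ minimize the continuous function

$$|G(z)-p|+K|z-a|^2$$

over $B\times E$, on which its level sets are compact. By (2.2) we have $G(z)\ne p$, and the minimum is less than $Kr^2$, so $z$ is interior to $B$. Put $\eta=(G(z)-p)/|G(z)-p|$. Setting the gradient in $z$ equal to zero gives

$$\eta\nabla G(z)=2K(a-z),$$

hence the first assertion. Together with (2.1) it also gives

$$\eta\cdot(G(a)-G(z))\ge2K|a-z|^2-K|a-z|^2\ge0.$$

Since $p$ is the point of the convex set $E$ nearest to $G(z)$, we have $\eta\cdot e\le\eta\cdot p\le\eta\cdot G(z)$ for all $e\in E$. The second assertion follows. ∎

**3. Local expansions and the main theorem.** For $u\in D$, let $\partial g(u)$ and $N_D(u)$ be the subdifferential and normal cone of convex analysis. As in [13], set

$$g'_u(\omega)=\lim_{t\downarrow0}\frac{g(u+t\omega)-g(u)}{t},\qquad\gamma_u(\omega)=\lim_{t\downarrow0}\frac{g(u+t\omega)-g(u)-tg'_u(\omega)}{\tfrac12t^2},\tag{3.1}$$

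the second limit being considered only when $g'_u(\omega)<\infty$. The first limit exists by convexity, and $g'_u(\omega)\ge y\cdot\omega$ for every $y\in\partial g(u)$. The following facts are familiar (cf. [14, 10.21 and 13.9]).

LEMMA 3.1. *The epigraph of $g$ is closed, and the following hold at each $u\in D$.*

(a) *If $g'_u(\omega)<\infty$, then both limits in (3.1) exist and are finite, and for all small $t>0$*

$$g(u+t\omega)=g(u)+tg'_u(\omega)+\tfrac12t^2\gamma_u(\omega).\tag{3.2}$$

(b) *If $t_k\downarrow0$, $\omega_k\to\omega$ and $u+t_k\omega_k\in D$, then along a subsequence (3.2) holds for $(t_k,\omega_k)$, and*

$$g'_u(\omega_k)\to g'_u(\omega)<\infty,\qquad\gamma_u(\omega_k)\to\gamma_u(\omega).$$

PROOF. The epigraph is a finite union of closed sets, one over each piece.

In (b), pass to a subsequence for which all the points $u+t_k\omega_k$ lie in one piece $P$. Then $u\in P$, and we may write $g(u+w)=g(u)+b\cdot w+\frac12w\cdot Hw$ for $u+w\in P$. Let $T$ be the cone of vectors $w$ with $u+tw\in P$ for all small $t>0$. On $T$ we have $g'_u(w)=b\cdot w$ and $\gamma_u(w)=w\cdot Hw$. This cone contains each $\omega_k$. It is closed, being described by those inequalities of $P$ that are active at $u$, so it contains $\omega$ too. This proves (b). The case $\omega_k\equiv\omega$ gives (a). ∎

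By (b), varying the direction cannot lower the first limit in (3.1). Thus $g'_u$ is also the first-order epi-derivative of $g$, as it is in [13].

Now fix $x$ with $u=F(x)\in D$. Put $A=\nabla F(x)$, and let $q(\xi)\in\mathbf R^d$ have the components $\xi\cdot\nabla^2F_i(x)\xi$. The *basic constraint qualification* at $x$ is the condition

$$y\in N_D(u),\quad yA=0\quad\Longrightarrow\quad y=0.\tag{3.3}$$

The multiplier set and the critical cone are

$$Y_0=\{y\in\partial g(u)\mid yA=0\},\qquad\Xi_0=\{\xi\mid g'_u(A\xi)\le0\}.$$

When $g'_u(A\xi)<\infty$ we write

$$Q(y,\xi)=\gamma_u(A\xi)+y\cdot q(\xi)=\gamma_{F(x)}(\nabla F(x)\xi)+\xi\cdot\nabla^2(yF)(x)\xi.$$

THEOREM 3.2 (Rockafellar [13, Theorem 3.4]). *Let $f$ be as in (1.1), and let $x$ be a point where $f$ is finite.*

(a) (*Necessary condition*). *Assume (3.3). If $x$ is a local minimizer of $f$, then $Y_0\ne\varnothing$, and for every $\xi\in\Xi_0$ there is a $y\in Y_0$ with $Q(y,\xi)\ge0$.*

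(b) (*Sufficient condition*). *Suppose that $Y_0\ne\varnothing$ and that for every nonzero $\xi\in\Xi_0$ there is a $y\in Y_0$ with $Q(y,\xi)>0$. Then, whether or not (3.3) holds, there is a $c>0$ such that $f(x')\ge f(x)+c|x'-x|^2$ for all $x'$ near $x$.*

PROOF. (a) Fix $\xi\in\Xi_0$ and abbreviate $q=q(\xi)$, $\gamma=\gamma_u(A\xi)$. For small $t>0$ define

$$a_t=x+t\xi,\qquad G_t(z)=\big(F(z),\,f(x)-t^3\big),\qquad e_t=\big(u+tA\xi,\,f(x)+\tfrac12t^2\gamma\big).$$

Since $g'_u(A\xi)\le0$, (3.2) shows that $e_t\in\operatorname{epi}g$. By Taylor's formula,

$$G_t(a_t)-e_t=\tfrac12t^2(q,-\gamma)+o(t^2).\tag{3.4}$$

Choose $K>\frac12|(q,\gamma)|$ so large that $|F(a)-F(z)-\nabla F(z)(a-z)|\le K|a-z|^2$ for all $a,z$ within distance $1$ of $x$.

For small $t$, Lemma 2.1 applies with $E=\operatorname{epi}g$, $G=G_t$, $a=a_t$ and $r=t$. Indeed, (2.1) holds by the choice of $K$, the first part of (2.2) by local minimality, and the second part by (3.4). We obtain unit vectors $(y_t,-s_t)\in\mathbf R^d\times\mathbf R$ and points $z_t\to x$ with

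$$y_t\nabla F(z_t)\to0,\qquad(y_t,-s_t)\cdot(G_t(a_t)-e)\ge0\quad\text{for all }e\in\operatorname{epi}g.\tag{3.5}$$

Let $(y_t,-s_t)$ converge to the unit vector $(y,-s)$ along some sequence $t\downarrow0$. Passing to the limit in (3.5), with $e=(w,\alpha)$ fixed, we get

$$yA=0,\qquad y\cdot(w-u)\le s(\alpha-g(u))\quad\text{for all }(w,\alpha)\in\operatorname{epi}g.\tag{3.6}$$

Taking $e=e_t$ instead, dividing by $\frac12t^2$ and using (3.4), we get

$$s\gamma+y\cdot q\ge0.\tag{3.7}$$

The choice $(w,\alpha)=(u,g(u)+1)$ in (3.6) shows that $s\ge0$. If $s$ were $0$, then $y$ would be a unit vector in $N_D(u)$ with $yA=0$, contrary to (3.3). So $s>0$. Now (3.6) says that $y/s\in Y_0$, and (3.7) says that $Q(y/s,\xi)\ge0$. Since $0\in\Xi_0$, this also proves $Y_0\ne\varnothing$.

(b) Suppose that $t_k\downarrow0$, $\xi_k\to\xi$, and that for some real $\mu$

$$f(x+t_k\xi_k)\le f(x)+\tfrac12\mu t_k^2+o(t_k^2).\tag{3.8}$$

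We claim that

$$\xi\in\Xi_0\quad\text{and}\quad Q(y,\xi)\le\mu\quad\text{for all }y\in Y_0.\tag{3.9}$$

Put $\omega_k=[F(x+t_k\xi_k)-u]/t_k=A\xi_k+\frac12t_kq(\xi)+o(t_k)$, so that $\omega_k\to A\xi$. Along the subsequence supplied by Lemma 3.1(b), (3.8) reads

$$g'_u(\omega_k)+\tfrac12t_k\gamma_u(\omega_k)\le\tfrac12\mu t_k+o(t_k).$$

In the limit this gives $g'_u(A\xi)\le0$. For $y\in Y_0$ we have $g'_u(\omega_k)\ge y\cdot\omega_k=\frac12t_k\,y\cdot q(\xi)+o(t_k)$. Substituting this and dividing by $\frac12t_k$, we obtain $Q(y,\xi)\le\mu$ in the limit. The claim is proved.

If the conclusion of (b) failed, there would be points $x_k\to x$ with $f(x_k)<f(x)+|x_k-x|^2/k$, necessarily different from $x$. Put $t_k=|x_k-x|$ and $\xi_k=(x_k-x)/t_k$. Along a subsequence, $\xi_k$ tends to a unit vector $\xi$ and (3.8) holds with $\mu=0$. Then (3.9) contradicts the hypothesis. ∎

**4. Application to the epi-derivative formula.** In [13] the optimality conditions are valued partly because they come with a second-order approximation of the epigraph of $f$. That approximation is also a consequence of Lemma 2.1. Only the level and the radius in the preceding proof have to be changed.

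For $v\in\mathbf R^n$ and $t>0$, let

$$\psi_t(\xi)=\frac{f(x+t\xi)-f(x)-t\,v\cdot\xi}{\tfrac12t^2}.$$

The functions $\psi_t$ epi-converge to a function $M$ as $t\downarrow0$ if and only if the following hold for each $\xi$ and each sequence $t_k\downarrow0$ [14, Proposition 7.2]:

(i) $\liminf_k\psi_{t_k}(\xi_k)\ge M(\xi)$ for every sequence $\xi_k\to\xi$;

(ii) $\limsup_k\psi_{t_k}(\xi_k)\le M(\xi)$ for some sequence $\xi_k\to\xi$.

THEOREM 4.1 (the second-order formula of [12, Theorem 4.5]). *Let $f$ be as in (1.1) and finite at $x$, and assume (3.3). Let $v$ be such that $Y_v=\{y\in\partial g(u)\mid yA=v\}$ is nonempty. Then $\psi_t$ epi-converges as $t\downarrow0$ to*

$$M(\xi)=\begin{cases}\max\limits_{y\in Y_v}Q(y,\xi)&\text{if }g'_u(A\xi)\le v\cdot\xi,\\ \infty&\text{otherwise.}\end{cases}$$

PROOF. We may assume $v=0$, on replacing $F(z)$ by $(F(z),-v\cdot z)$ and $g(w)$ by $g(w)+\tau$, where $\tau$ is a new real variable. This preserves (3.3), $\psi_t$ and $M$, the multipliers becoming the pairs $(y,1)$.

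The set $Y_0$ is closed. It is also bounded: if $y_k\in Y_0$ and $|y_k|\to\infty$, then dividing $y_k\cdot(w-u)\le g(w)-g(u)$ by $|y_k|$ shows that any cluster point of $y_k/|y_k|$ violates (3.3). The maximum is therefore attained.

Property (i) is the implication from (3.8) to (3.9), applied along a subsequence for any real $\mu$ above the lower limit.

For (ii) we need only consider $\xi\in\Xi_0$. Fix $\varepsilon>0$ and put $\mu=M(\xi)+\varepsilon$. By a diagonal choice, it suffices to show that for all small $t$ there is a $\xi'$ with $|\xi'-\xi|\le\varepsilon$ and $\psi_t(\xi')\le\mu$. Suppose this fails along a sequence $t\downarrow0$. Keep $q$, $\gamma$, $a_t$ and $e_t$ from the proof of Theorem 3.2(a), but take

$$G_t(z)=\big(F(z),\,f(x)+\tfrac12\mu t^2\big).$$

Along that sequence, the image under $G_t$ of the ball with center $a_t$ and radius $\varepsilon t$ misses $\operatorname{epi}g$, while

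$$G_t(a_t)-e_t=\tfrac12t^2(q,\mu-\gamma)+o(t^2).$$

Enlarge $K$ so that $K\varepsilon^2>\frac12|(q,\mu-\gamma)|$. Lemma 2.1 with $r=\varepsilon t$ gives (3.5). The same limits then give (3.6) and, in place of (3.7), the inequality $s\gamma+y\cdot q\ge s\mu$. As before, $s>0$ and $y/s\in Y_0$. Hence $M(\xi)\ge Q(y/s,\xi)\ge\mu$, a contradiction. ∎

**5. Omission of the constraint qualification.** In the proof of Theorem 3.2(a), condition (3.3) served only to exclude $s=0$. Stopping just before that step gives the following.

THEOREM 5.1. *Let $f$ be as in (1.1), and let $x$ be a local minimizer at which $f$ is finite. For every $\xi\in\Xi_0$ there is a pair $(y,s)\ne(0,0)$ with $s\ge0$ that satisfies (3.6) and*

$$s\,\gamma_u(A\xi)+\xi\cdot\nabla^2(yF)(x)\xi\ge0.$$

As an illustration, consider the nonlinear program

$$\text{minimize }\max_{j=1,\dots,l}f_{0j}(x)\quad\text{subject to }x\in X\text{ and }f_i(x)\in I_i\text{ for }i=1,\dots,m,$$

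where $X$ is a convex polyhedron, the $I_i$ are closed intervals, and all the functions are of class $\mathscr C^2$. Take $F(x)=(x,f_{01}(x),\dots,f_{0l}(x),f_1(x),\dots,f_m(x))$. Let $g$ be the maximum of the $l$ middle coordinates plus the indicator functions of $X$ and the $I_i$. Then $\gamma_u$ vanishes wherever it is defined.

Write $y=(p,y_{01},\dots,y_{0l},y_1,\dots,y_m)$. Varying one block of $w$ at a time in (3.6) shows that $p\in N_X(x)$ and $y_i\in N_{I_i}(f_i(x))$. It also shows that the $y_{0j}$ are nonnegative, vanish for inactive $j$, and add up to $s$. The equation $yA=0$ becomes

$$-\sum_jy_{0j}\nabla f_{0j}(x)-\sum_iy_i\nabla f_i(x)=p.$$

The $y_{0j}$ and $y_i$ cannot all be zero, because $p$ and $s$ would then be zero as well. Theorem 5.1 thus reduces to [13, Theorem 5.2], which is obtained there from auxiliary problems in three cases. Likewise Theorem 3.2(b), which makes no use of (3.3), contains [13, Theorem 5.1].
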